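\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}

\title{A Dimension Threshold for Learning the Number of Clusters in Pitman-Yor Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pitman-Yor process mixture models (PYPMMs) are used when the number of clusters is expected to grow as an unknown power of the sample size. We ask whether this number can be recovered, up to a factor tending to one, when the model is correct. For Gaussian components with means uniform on a box in $\R^d$, it can be recovered if and only if $d\ge3$. The optimal error in its logarithm has exact order $\log n\,(\log\log n/\log n)^{d/2}$, and the posterior with a hyperprior on the discount has exactly this accuracy. The same threshold holds for continuous natural exponential families, and for a Gaussian prior of unknown variance. It disappears when that variance is known. The lower bounds rest on a sharp information inequality for linear functionals of a stable random measure.
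\end{abstract}

\section{Introduction}
The Dirichlet process~\cite{Fer} and the Pitman-Yor process~\cite{PY} are the standard priors for mixtures with infinitely many components. A sample of size $n$ visits finitely many of these components, and their number $K_n$ is the number of clusters. It is of order $\log n$ under the Dirichlet process, and of order $n^\xi$ under a Pitman-Yor process with discount $\xi>0$. In applications $\xi$ is unknown and is often given a hyperprior, in the hope that the data will determine how quickly new clusters appear.

Most theory for the posterior of $K_n$ concerns data from a finite mixture. There the posterior is inconsistent~\cite{MH,ABAK}, although post-processing~\cite{GHN} or, in some models, a hyperprior~\cite{ALRZ} restores consistency. Ascolani~\cite{Asc} recently proved logarithmic growth for Dirichlet process mixtures with a sufficiently large concentration parameter. He lists Pitman-Yor priors, hyperpriors and infinite true mixtures as open directions. Yang, Xia, Ho and Jordan~\cite{YXHJ} study the posterior odds of $s+1$ clusters against $s$ for general data. They end by asking whether the posterior number of clusters keeps pace with the true number when there are infinitely many components, for example when the truth is a draw from the process used as the prior.

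When the partition is observed, the discount can be estimated at the polynomial rate $n^{-\xi/2}$~\cite{FvdV,BFN}. In a mixture the partition is hidden, and almost all clusters are too small to leave an individual trace in the data. We know of no earlier optimal rate for $\xi$ or $K_n$ in this setting.

We answer the question of~\cite{YXHJ} for data drawn from a PYPMM with unknown discount. Our results are the following.
\begin{itemize}
\item For Gaussian components and a uniform prior on a box in $\R^d$, the best possible error for $\log K_n$ has exact order
\[ r_n=\log n\,\Big(\frac{\log\log n}{\log n}\Big)^{d/2}.\]
At every true parameter, the posterior of $\log K_n$ concentrates around the truth at this scale, and concentrates nowhere at a finer scale. The growth exponent is therefore always recovered. The number itself is recovered if and only if $d\ge3$, and for $d\le 2$ no other method recovers it.
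\item For a Gaussian prior with unknown variance the threshold is again $d\ge3$. With known variance, $K_n$ can be recovered in every dimension.
\item For a uniform prior, recovery is impossible for every analytic family with one or two parameters. This includes Poisson and gamma components, and univariate normal components with unknown mean and variance. It is possible for continuous natural exponential families with three or more parameters.
\end{itemize}

The threshold comes from a count. The sample reveals about $D=(\log n/\log\log n)^d$ moments of the mixing measure. We show that these determine $\xi$ to accuracy $D^{-1/2}$ and no better, and an error in $\xi$ is multiplied by $\log n$ in $\log K_n$. The main difficulty is the lower bound, because the moments are strongly dependent and have no tractable joint density. Lemma~\ref{lem:info} resolves it.

Several tools are borrowed. Reducing a Gaussian mixture to finitely many moments is standard~\cite{GvdV}, and estimating a stable index by logarithmic moments is due to Zolotarev~\cite{Zol}. Fisher information for independent scalar stable increments is studied in~\cite{AJ}, and obtaining a score by integration by parts is familiar from Malliavin calculus~\cite{CG}. The passage to the posterior adapts the testing and prior mass argument of~\cite{GGV}.

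Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} treats Gaussian components under uniform and Gaussian priors, Section~\ref{sec:ext} treats other families, and Section~\ref{sec:disc} discusses what remains open.

\medskip\noindent\textit{Notation:} We write $x=\{x_i\}_{i=1}^n$, $[n]=\{1,\dots,n\}$ and $\ell(k,k')=|\log(k/k')|$. Total variation distance is $\TV$. A box is a product of nondegenerate compact intervals. Positive constants $c,C$ may change between lines. All constants and order symbols are uniform in the unknown parameters, and $n$ is large.

\section{Preliminaries}\label{sec:prelim}
Let $\pi$ be a prior density for the component parameter $\theta\in\R^d$, and let $\{f_\theta\}$ be a family of densities. The PYPMM is
\[ G\sim \mathrm{PYP}(\alpha,\xi,\pi),\qquad \vartheta_i\mid G\overset{iid}{\sim}G,\qquad x_i\mid\vartheta_i\sim f_{\vartheta_i}.\]
We put $f_G=\int f_\theta\,dG$ and let $K_n$ be the number of distinct values among $\vartheta_1,\dots,\vartheta_n$. The parameters range over $\alpha\in[0,\bar\alpha]$ and $\xi\in I=[\xi_-,\xi_+]$, with $0<\xi_-<\xi_+<1$. The joint law is $\PP_{\alpha,\xi}$, and $\PP_\xi=\PP_{0,\xi}$. We call $K_n$ \emph{learnable} if some estimators $\hat K_n(x)$ satisfy $\hat K_n/K_n\to1$ in probability at every parameter value.

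We use the following representation.
\begin{theorem}[Pitman and Yor~\cite{PY}]
Let $\mu=\sum_kw_k\delta_{\theta_k}$, where the points $(w_k,\theta_k)$ form a Poisson process of intensity $\frac{\xi}{\Gamma(1-\xi)}w^{-1-\xi}dw\,\pi(\theta)d\theta$, and let $T=\sum_kw_k$. Then $G=\mu/T$ has law $\mathrm{PYP}(0,\xi,\pi)$. After the change of measure with density $T^{-\alpha}/\E T^{-\alpha}$, it has law $\mathrm{PYP}(\alpha,\xi,\pi)$.
\end{theorem}

Under $\PP_\xi$, a function $\varphi\ge0$ with $0<s(\varphi):=(\int\varphi^\xi\pi)^{1/\xi}<\infty$ satisfies $\int\varphi\,d\mu=s(\varphi)Z$, where $\E e^{-\lambda Z}=e^{-\lambda^\xi}$. We call $s(\varphi)$ the scale of the integral. In particular $T$ is distributed as $Z$. The formula $\E Z^{-p}=\Gamma(1+p/\xi)/\Gamma(1+p)$, valid for $p>-\xi$~\cite{Zol}, gives
\begin{equation}\label{eq:logZ}
\begin{gathered}
\E\log Z=\gamma(\xi^{-1}-1),\qquad \Var\log Z=\gamma_2(\xi^{-2}-1),\\
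\PP(|\log Z|>t)\le Ce^{-ct},
\end{gathered}
\end{equation}
where $\gamma$ is Euler's constant and $\gamma_2=\sum_{k\geq 1}k^{-2}$. For any random variable $\phi\in[0,1]$ and any $\eta>0$,
\begin{equation}\label{eq:tilt}
\E_{\alpha,\xi}\phi\le C(\E_\xi\phi)^{3/4},\qquad \E_\xi\phi\le\eta+C_\eta\E_{\alpha,\xi}\phi.
\end{equation}
The first bound is H\"older's inequality. The second follows by discarding the event that $T$ exceeds a large constant. These bounds let us work mostly with $\alpha=0$.

We also need a quantitative form of the classical growth law for $K_n$.
\begin{lemma}\label{lem:K}
With $\PP_\xi$-probability $1-O(n^{-c})$, we have $\log K_n=\xi\log(n/T)+O(n^{-c})$.
\end{lemma}
\begin{proof}
Generate the $\vartheta_i$ by letting observations arrive at atom $k$ at Poisson rate $w_k$. The times of first arrival at the atoms form a Poisson process that gives $[0,t]$ mean $t^\xi$. Hence $K_n=\mathsf N((\Gamma_n/T)^\xi)$, where $\mathsf N$ is a unit-rate Poisson process and $\Gamma_n\sim\mathrm{Gamma}(n,1)$. Put $u_0=n^{\xi/2}$. With probability $1-O(n^{-c})$,
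\[T\le n^{1/4},\qquad|\Gamma_n/n-1|\le n^{-1/4},\qquad\sup_{u\ge u_0}|\mathsf N(u)/u-1|\le u_0^{-1/4}.\]
The last bound is Doob's inequality for the reverse martingale $\mathsf N(u)/u$. The three bounds imply the claim.
\end{proof}

\section{Learning the Number of Clusters in Gaussian Mixtures}\label{sec:main}
In this section $f_\theta$ is the $\mathcal N(\theta,\Id)$ density, although the lemmas are stated for more general components. We first find the exact rate under a uniform prior, and then locate the threshold under a Gaussian prior.

\subsection{Uniform prior}
Let $\Pi(\cdot\mid x)$ be the posterior under a hyperprior in which $\xi$ has a density bounded away from zero and infinity on $I$, and $\alpha$ is independent of $\xi$ with an arbitrary law on $[0,\bar\alpha]$. Inside $\Pi$, we write $K_n^*$ for the number of clusters that actually generated the data.

\begin{theorem}\label{thm:unif}
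Let $\pi$ be uniform on a box $\Theta\subset\R^d$. Put $\epsilon_n=(\log\log n/\log n)^{d/2}$ and $r_n=\epsilon_n\log n$, and let $\delta_n\to0$ be any positive sequence.
\begin{enumerate}
\item[(a)] For all estimators $\tilde K_n$ and all intervals $J_n\subset I$ with $|J_n|\ge\epsilon_n$,
\[\sup_\alpha\frac1{|J_n|}\int_{J_n}\PP_{\alpha,\xi}\big(\ell(\tilde K_n,K_n)\le\delta_nr_n\big)\,d\xi\to0.\]
\item[(b)] There are estimators $\hat\xi$ and $\hat K_n$ such that, uniformly in $t\ge1$,
\[\PP_{\alpha,\xi}\big(|\hat\xi-\xi|>t\epsilon_n\ \text{ or }\ \ell(\hat K_n,K_n)>tr_n\big)\le Ct^{-3/2}+o(\epsilon_n).\]
\item[(c)] For every $(\alpha_0,\xi_0)\in[0,\bar\alpha]\times I$, in $\PP_{\alpha_0,\xi_0}$-probability,
\begin{gather*}
\Pi\big(\ell(K_n,K_n^*)\le r_n/\delta_n\mid x\big)\to1,\\
\max_{k\in[n]}\Pi\big(\ell(K_n,k)\le\delta_nr_n\mid x\big)\to0.
\end{gather*}
\end{enumerate}
\end{theorem}

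\begin{rmk}
Part (a) holds even if $\alpha$ is known, and part (c) holds even if $\alpha$ is fixed at a wrong value. Eq.~\eqref{eq:TV} below shows that $\epsilon_n$ is also the minimax rate for the discount.
\end{rmk}

\begin{proof}
We state four lemmas as they are needed and prove them afterwards.

\medskip\noindent\textit{Part (a).} The main step is to show that $D$ linear functionals of a stable measure carry no more information about its index, up to a constant, than $D$ independent stable variables.

\begin{lemma}\label{lem:info}
Let $H$ be a probability measure. Let $v=(v_1,\dots,v_D)$ be bounded functions, orthonormal in $L^2(H)$, with $v_1=1$ and $\int(|v|^2/D)^{3/2}dH\le\kappa$. Let $(y_k,\theta_k)$ be a Poisson process with intensity $De^{-y}dy\,H(d\theta)$, $y\in\R$, and set $V_\xi=\sum_ke^{y_k/\xi}v(\theta_k)$. Then the laws of these vectors satisfy
\[\TV(V_\xi,V_{\xi'})\le C\sqrt D\,|\xi-\xi'|\qquad(\xi,\xi'\in I),\]
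where $C$ depends only on $I$ and $\kappa$.
\end{lemma}

We will take $H$ uniform on a box and $v$ the tensor Legendre basis of the polynomials of degree less than $M$ in each coordinate, so that $D=M^d$. The Legendre polynomials orthonormal for the uniform law on $[-1,1]$ satisfy $p_k(u)^2\le2(1-u^2)^{-1/2}$~\cite[Theorem 7.3.3]{Sz}. Since $(1-u^2)^{-3/4}$ is integrable, $\kappa$ then depends only on $d$.

The next lemma turns this inequality into a lower bound. In it the family $\{f_\theta\}$ is arbitrary and $\pi$ may depend on $\xi$.

\begin{lemma}\label{lem:red}
Let $D=D_n\le(\log n)^C$. Suppose that a function $V$ of $\mu$ has, under $\PP_\xi$, the law of $V_\xi$ in Lemma~\ref{lem:info}, with $H,v$ free of $\xi$ and $\kappa$ free of $n$. Suppose that
\begin{equation}\label{eq:approx}
\PP_\xi\big(\|g_V/(b_\xi T)-f_G\|_1\le n^{-2}\big)=1-o(1),
\end{equation}
where the map $V\mapsto g_V\in L^1$ is free of $\xi$, $|\log b_\xi|\le C\log\log n$, and $\xi\mapsto\xi\log b_\xi$ is $C$-Lipschitz. Then the laws $\mathbb Q_\xi$ of $(V,x)$ satisfy
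\begin{equation}\label{eq:TV}
\TV(\mathbb Q_\xi,\mathbb Q_{\xi'})\le C\sqrt D\,|\xi-\xi'|+o(1).
\end{equation}
Moreover, the limit in (a) holds with $r_n=D^{-1/2}\log n$ whenever $|J_n|\ge cD^{-1/2}$.
\end{lemma}

The map $z\mapsto f_z$ is entire with values in $L^1$, and $\|f_z\|_1=e^{|\mathrm{Im}\,z|^2/2}$. Let $p_\theta$ be its Taylor polynomial of degree less than $M$ in each coordinate. Cauchy's estimate on the polydisc of radius $\sqrt M$ gives
\[\sup_{\theta\in\Theta}\|f_\theta-p_\theta\|_1\le(C/\sqrt M)^M\le n^{-2}\quad\text{for }M=\lceil5\log n/\log\log n\rceil.\]
Take $H=\pi$ and
\begin{equation}\label{eq:V}
b_\xi=(D\Gamma(1-\xi))^{1/\xi},\qquad V=b_\xi\int v\,d\mu,\qquad g_V=b_\xi\int p_\theta\,d\mu.
\end{equation}
The points $\xi\log(b_\xi w_k)$ have intensity $De^{-y}dy$, so $V$ has the required law. Also $g_V$ is a fixed linear function of $V$, and \eqref{eq:approx} holds. Since $D^{-1/2}\asymp\epsilon_n$, Lemma~\ref{lem:red} proves (a).

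\medskip\noindent\textit{Part (b).} We estimate the mass of $G$ in many small windows. Fix an even integer $q$ with $q\xi_-\ge d+8$, and put
\[\psi(u)=\prod_{i=1}^d\Big(\frac{\sin(u_i/q)}{u_i/q}\Big)^q,\qquad\omega_\xi=\int_{\R^d}\psi^\xi.\]
Then $\psi(u)=\E e^{\mathrm iu\cdot\zeta}$ for a random vector $\zeta\in[-1,1]^d$, and $\log\omega_\xi$ is Lipschitz on $I$.

Call $f_\theta(x)=e^{\theta\cdot x-\lambda(\theta)}f_*(x)$ a \emph{continuous natural exponential family} on $\Theta$ if these are Lebesgue densities on $\R^d$, the function $f_*$ is bounded away from zero on some cube, and $\Theta$ lies in the interior of the natural parameter space. The Gaussian family is an example.

\begin{lemma}\label{lem:dec}
For such a family there is $c_0>0$ with the following property. Let $m=c_0\log n/\log\log n$. For each $j\in\mathbb Z^d$, the quantity $Y_j=\int\psi(m\theta-j)\,dG$ has an estimator with $\E[(\hat Y_j-Y_j)^2\mid G]\le Ce^{-2m}$ for every $G$ on $\Theta$.
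\end{lemma}

\begin{lemma}\label{lem:var}
Let $\pi$ and $m>0$ be arbitrary. Let $\varphi_j\ge0$ be indexed by finitely many $j\in\mathbb Z^d$, and put $s_j=s(\varphi_j)$ and $Z_j=s_j^{-1}\int\varphi_j\,d\mu$. Suppose that
\begin{equation}\label{eq:env}
\varphi_j(\theta)^\xi\pi(\theta)/s_j^\xi\le Cm^d\psi(m\theta-j)^\xi.
\end{equation}
Then under $\PP_\xi$, for $F\in\{\log,\log^2\}$ and all real $a_j$, we have $\Var\sum_ja_jF(Z_j)\le C\sum_ja_j^2$.
\end{lemma}

Take $m$ from Lemma~\ref{lem:dec} and $\varphi_j(\theta)=\psi(m\theta-j)$. Use those $j$ for which $j/m$ lies in the box concentric with $\Theta$ and of half its side lengths. Their number is $N\asymp m^d\asymp\epsilon_n^{-2}$. The decay of $\psi$ gives
\[s_j^\xi=\frac{\omega_\xi+O(m^{-d})}{|\Theta|m^d},\]
so \eqref{eq:env} holds. Also $Y_j=s_jZ_j/T$.

Let $L_j=\log\hat Y_j$, with $L_j=0$ if $\hat Y_j\le0$. By \eqref{eq:logZ} and Lemma~\ref{lem:dec}, outside an event of $\PP_\xi$-probability $Ce^{-cm}$ we have $|\log T|\le m/10$, $|\log Z_j|\le m/10$ and $|\hat Y_j-Y_j|\le e^{-m/2}$ for all $j$. Consequently
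\[L_j=\tau+\log Z_j+O(m^{-d}),\qquad\tau=-\log T+\frac1\xi\log\frac{\omega_\xi}{|\Theta|m^d}=O(m).\]
Let $\bar L$ and $\hat s^2$ be the empirical mean and variance of the $L_j$. Let $\hat\xi$ be the point of $I$ closest to $(1+\hat s^2/\gamma_2)^{-1/2}$, and define
\begin{equation}\label{eq:Khat}
\log\hat K_n=\hat\xi(\log n+\bar L)-\gamma(1-\hat\xi)+\log(|\Theta|m^d/\omega_{\hat\xi}).
\end{equation}
Put
\[W=\sum_{F\in\{\log,\log^2\}}\Big|\frac1N\sum_jF(Z_j)-\E F(Z)\Big|.\]
Lemma~\ref{lem:var} gives $\E_\xi W^2\le C\epsilon_n^2$. Off the exceptional event, \eqref{eq:logZ} gives
\[|\hat\xi-\xi|+|\bar L-\tau-\E\log Z|\le C(W+m^{-d}),\]
where for $W>1$ we use that $\hat\xi$ is bounded. If $\hat\xi$ and $\bar L$ are replaced by $\xi$ and $\tau+\E\log Z$, the right side of \eqref{eq:Khat} becomes $\xi\log(n/T)$. So, outside the further exceptional event of Lemma~\ref{lem:K},
\[\ell(\hat K_n,K_n)\le C(W+m^{-d})\log n.\]
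By Chebyshev's inequality the event in (b) has $\PP_\xi$-probability at most $Ct^{-2}+Ce^{-cm}$. Now \eqref{eq:tilt} proves (b).

\medskip\noindent\textit{Part (c).} Let $\bar\E$ denote expectation with the parameters drawn from the hyperprior. We claim that for statistics $\phi_n(x)\in[0,1]$,
\begin{equation}\label{eq:transfer}
\bar\E\phi_n=o(\epsilon_n)\quad\Longrightarrow\quad\E_{\alpha_0,\xi_0}\phi_n\to0.
\end{equation}
Indeed, for $|\xi-\xi_0|\le\eta\epsilon_n$, Eqs.~\eqref{eq:TV} and \eqref{eq:tilt} give
\[\E_{\xi_0}\phi_n\le C\eta+C_\eta\E_{\alpha,\xi}\phi_n+o(1).\]
These parameters have hyperprior mass at least $c\eta\epsilon_n$. Averaging over them gives $\limsup\E_{\xi_0}\phi_n\le C\eta$. Letting $\eta\to0$ and using \eqref{eq:tilt} again proves the claim.

Fix $B\ge1$ and let $\chi=1\{|\hat\xi-\xi_0|\le B\epsilon_n\}$. Let $S_n(x)\subset[n]$ be a set that depends on the data. If $|\xi-\xi_0|=t\epsilon_n$ with $t\ge2B$, then (b) gives $\E_{\alpha,\xi}\chi\le Ct^{-3/2}+o(\epsilon_n)$. Hence, for $B'\ge2B$,
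\begin{align*}
\bar\E[\chi\,\Pi(K_n\in S_n\mid x)]&=\bar\E[\chi1\{K_n\in S_n\}]\\
&\le C\sup_\alpha\int_{J_n}\PP_{\alpha,\xi}(K_n\in S_n)\,d\xi+\frac{C\epsilon_n}{\sqrt{B'}}+o(\epsilon_n),
\end{align*}
where $J_n=\{\xi\in I:|\xi-\xi_0|\le B'\epsilon_n\}$.

Suppose the first term is $o(\epsilon_n)$ for every $B'$. Then the left side is $o(\epsilon_n)$ and \eqref{eq:transfer} applies. Since $\E_{\alpha_0,\xi_0}(1-\chi)\le CB^{-3/2}+o(1)$ and $B$ is arbitrary, we get $\Pi(K_n\in S_n\mid x)\to0$ in $\PP_{\alpha_0,\xi_0}$-probability.

By (b), this applies to $S_n=\{k:\ell(k,\hat K_n)>r_n/(2\delta_n)\}$, and also $K_n^*\notin S_n$ with probability tending to one. The triangle inequality gives the first limit. By (a), it applies to $S_n=\{k:\ell(k,\tilde K_n)\le\delta_nr_n\}$, where $\tilde K_n$ attains the maximum in (c). This gives the second limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
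Write $\beta=1/\xi\ge1/\xi_+>1$. Changing $\beta$ moves every weight. We find the smallest motion of the $y_k$ that has the same effect on $V_\xi$, and bound the score of that motion.

\smallskip\noindent\textit{Step 1: finitely many atoms.} For an integer $N>D$, take independent variables $\theta_1,\dots,\theta_N\sim H$ and $y_1,\dots,y_N$ with $\PP(y_j>t)=(1+Ne^t/D)^{-1}$. The density $e^{-U}$ of $y_j$ satisfies
\[Ne^{-U(y)}=\frac{De^{-y}}{(1+De^{-y}/N)^2}\le De^{-y},\qquad|U'|\le1,\qquad0\le U''\le\tfrac12.\]
Let $A$ be the $D\times N$ matrix with columns $e^{\beta y_j}v(\theta_j)$, and let $V$ be the sum of its columns. As $N\to\infty$, $V$ converges in law to $V_\xi$. Indeed, the points with $y_j>-t$ converge to those of the Poisson process, and the others contribute expected norm at most $CD\sup|v|\,e^{-(\beta-1)t}$. It therefore suffices to prove, uniformly in $N$,
\begin{equation}\label{eq:goal}
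\Big|\frac d{d\beta}\E F(V)\Big|\le C\sqrt D\,\|F\|_\infty\qquad(F\in C_c^\infty(\R^D)).
\end{equation}

\smallskip\noindent\textit{Step 2: the score.} Let $P$ be the orthogonal projection of $\R^N$ onto the row space of $A$. Put $Q=\Id-P$, $h=Py$ and $\partial_j=\partial/\partial y_j$. Given the $\theta_j$, this row space is the image of a fixed subspace under $\mathrm{diag}(e^{\beta y_j})$. So $P$ is smooth in $y$, and differentiating the formula for a projection gives
\[\partial_jP=\beta(Qe_je_j^\top P+Pe_je_j^\top Q),\]
where $e_j$ is the $j$th coordinate vector. Therefore
\begin{equation}\label{eq:dh}
\partial_jh=\beta h_j\,Qe_j+\big(\beta(y_j-h_j)+1\big)Pe_j.
\end{equation}
All derivatives of $P$ are bounded, so $h$ and its derivatives grow at most linearly in $y$. This justifies the integrations by parts below.

We have $\partial_\beta V=Ay=Ah=\beta^{-1}\sum_jh_j\partial_jV$. Since $v_1=1$, all $e^{\beta y_j}$ are bounded when $V$ lies in the support of $F$, so we may differentiate under the expectation. Integration by parts gives
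\[\frac d{d\beta}\E F(V)=\beta^{-1}\E[F(V)\mathcal S],\qquad\mathcal S=\sum_j\big(U'(y_j)h_j-\partial_jh_j\big).\]
Two more integrations by parts give
\[\E\mathcal S^2=\E\sum_ih_i\partial_i\mathcal S=\E\sum_jU''(y_j)h_j^2+\E\sum_{i,j}\partial_ih_j\,\partial_jh_i.\]
The double sum is at most $\sum_j|\partial_jh|^2$. Put $\Lambda=\sum_jP_{jj}(1+y_j^2)$. Since $|Pe_j|^2=P_{jj}\le1$, Eq.~\eqref{eq:dh} yields
\begin{equation}\label{eq:score}
\E\mathcal S^2\le C(\E|h|^2+\E\Lambda).
\end{equation}

\smallskip\noindent\textit{Step 3: $\E|h|^2\le C\E\Lambda$.} Define
\[g(t)=\int_{-\infty}^tu\,e^{\beta(u-t)+U(t)-U(u)}du,\qquad\text{so that}\qquad g'+(\beta-U')g=t.\]
Because $U'\le1$ and $\beta\ge1/\xi_+$, we have $|g(t)|\le C(1+|t|)$. Now use $|h|^2=\sum_jy_jh_j$, integrate by parts, and apply \eqref{eq:dh}:
\begin{align*}
\E|h|^2&=-\E\sum_jg(y_j)(\partial_jh_j-\beta h_j)\\
&=-\E\sum_jg(y_j)P_{jj}(\beta y_j+1-2\beta h_j)\le C\E\Lambda+C\sqrt{\E\Lambda\;\E|h|^2}.
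\end{align*}
As $\E|h|^2\le\E|y|^2<\infty$, the bound follows.

\smallskip\noindent\textit{Step 4: $\E\Lambda\le CD$.} Let $L(t)=\sum_{j:y_j<-t}P_{jj}$. Since $\tr P\le D$,
\[\Lambda\le D+\sum_{j:y_j>0}y_j^2+\int_0^\infty2tL(t)\,dt.\]
The middle term has mean at most $2D$. It remains to prove $\E L(t)\le CDe^{-t/16}$.

Put $s=t/4$. If $e^s\ge N/D$, then $\E L(t)\le N\PP(y_1<-t)\le N^2e^{-t}/D\le De^{-t/2}$. Otherwise $\bar N:=N\PP(y_1>-s)\ge De^s/2$. In that case write $k=|v|^2/D$, so that $\int k\,dH=1$, and set
\[R=\frac1{\bar N}\sum_j1\{y_j>-s,\ k(\theta_j)\le e^{s/2}\}\,v(\theta_j)v(\theta_j)^\top.\]
The matrix $\Id-\E R$ is positive semidefinite, with trace
\[D\int k\,1\{k>e^{s/2}\}\,dH\le\kappa De^{-s/4}.\]
By independence, $\E\|R-\E R\|_{\mathrm F}^2\le D^2e^{s/2}/\bar N\le2De^{-s/2}$. The trace norm is at most $\sqrt D$ times the Frobenius norm, so $R-\Id$ has expected trace norm at most $(\kappa+\sqrt2)De^{-s/4}$. The number $\nu$ of eigenvalues of $R$ below $1/2$ therefore satisfies $\E\nu\le CDe^{-s/4}$.

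Now $\Sigma:=AA^\top\succeq e^{-2\beta s}\bar NR$. So at most $\nu$ eigenvalues of $\Sigma$ lie below $\lambda_0=De^{-(2\beta-1)s}/4$. Let
\[\Sigma_t=\sum_{j:y_j<-t}e^{2\beta y_j}v(\theta_j)v(\theta_j)^\top\preceq\Sigma.\]
Since $P=A^\top\Sigma^+A$, we have $L(t)=\tr(\Sigma^+\Sigma_t)$. Evaluate this trace in an eigenbasis of $\Sigma$. Each direction with eigenvalue below $\lambda_0$ contributes at most one, so
\[L(t)\le\nu+\tr(\Sigma_t)/\lambda_0.\]
Finally $\E\tr\Sigma_t\le D^2e^{-(2\beta-1)t}$. Hence $\E L(t)\le CDe^{-t/16}+4De^{-3t/4}$, as required.

Steps 3 and 4 and Eq.~\eqref{eq:score} give $\E\mathcal S^2\le CD$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Let $\hat T=\|g_V^+\|_1$ and $\hat f=g_V^+/\hat T$, with fixed default values if $g_V^+=0$. On the event in \eqref{eq:approx},
\[|\hat T/(b_\xi T)-1|\le n^{-2},\qquad\|\hat f-f_G\|_1\le2n^{-2}.\]
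So drawing the $n$ observations from $\hat f$ instead of $f_G$ changes the law of $(V,x)$ by $o(1)$ in total variation. After this change, the law of $x$ given $V$ is free of $\xi$. Lemma~\ref{lem:info} now gives \eqref{eq:TV}.

By Lemma~\ref{lem:K} and \eqref{eq:logZ}, with probability $1-o(1)$ we have $\hat T\le\sqrt n$ and
\[\log K_n=\Phi_V(\xi)+O(n^{-c}),\qquad\Phi_V(\xi):=\xi\log(n/\hat T)+\xi\log b_\xi.\]
When $\hat T\le\sqrt n$, the function $\Phi_V$ has slope at least $\frac14\log n$. We may enlarge $\delta_n$ so that $\delta_n\ge1/\log n$. Define
\[S(V,x)=\{\xi\in I:|\Phi_V(\xi)-\log\tilde K_n|\le2\delta_nr_n\}\]
if $\hat T\le\sqrt n$, and $S=\emptyset$ otherwise. Then $|S|\le16\delta_nD^{-1/2}$, and
\[\PP_\xi\big(\ell(\tilde K_n,K_n)\le\delta_nr_n\big)\le\mathbb Q_\xi(\xi\in S)+o(1).\]
Partition $J_n$ into intervals $J$ with lengths between $\sqrt{\delta_n/D}$ and $2\sqrt{\delta_n/D}$. For any $\xi_1\in J$, Eq.~\eqref{eq:TV} and Fubini's theorem give
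\[\frac1{|J|}\int_J\mathbb Q_\xi(\xi\in S)\,d\xi\le\frac{\E_{\xi_1}|S|}{|J|}+C\sqrt{\delta_n}+o(1)=o(1).\]
This proves the limit for $\alpha=0$. Eq.~\eqref{eq:tilt} and Jensen's inequality extend it to all $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Suppose $f_*\ge c$ on $x_0+[0,\rho]^d$. Put $M=\lfloor c_1\log n/\log\log n\rfloor$ and $\delta=\rho/M$. For $k\in\{0,\dots,M-1\}^d$, the statistic
\[u_k(x)=\delta^{-d}\,1\{x\in x_0+\delta k+[0,\delta]^d\}/f_*(x)\]
has mean $e^{\delta k\cdot\theta}\Omega(\theta)$ under $f_\theta$, where
\[\Omega(\theta)=e^{\theta\cdot x_0-\lambda(\theta)}\int_{[0,1]^d}e^{\delta\theta\cdot u}du.\]
Change variables to $z_i=(e^{\delta\theta_i}-1)/\delta$. As $\delta\to0$, this map and its inverse $\theta(z)$ tend to the identity uniformly on compact subsets of $\mathbb C^d$. Fix a box $\Theta'$ that contains $\Theta$ in its interior and lies in the interior of the natural parameter space. Then $z(\Theta)\subset\Theta'$ for large $n$.

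The function $e^{\lambda(\theta)}=\int e^{\theta\cdot x}f_*$ is holomorphic near $\Theta'$, and $|\psi(u)|\le\exp(\sum_i|\mathrm{Im}\,u_i|)$. So $\psi(m\theta(z)-j)/\Omega(\theta(z))$ is holomorphic and bounded by $Ce^{Cm}$ on a fixed complex neighborhood of $\Theta'$. By Bernstein's classical estimate, its tensor Chebyshev coefficient of multi-index $k$ is at most $Ce^{Cm-c|k|}$. Truncation to degree less than $M$ in each coordinate gives a polynomial $p$ with error at most $Ce^{Cm-cM}$ on $\Theta'$. This is at most $Ce^{-m}$ if $c_0/c_1$ is small.

The monomial coefficients of $p$ have absolute sum at most $e^{CM}$. Expanding the powers of $z_i$ gives
\[p(z(\theta))=\sum_ka_ke^{\delta k\cdot\theta},\qquad\sum_k|a_k|\le e^{CM}(2/\delta)^{dM}.\]
Let $\hat Y_j$ be the sample mean of $\sum_ka_ku_k$. Its bias is at most $Ce^{-m}$, because $\Omega$ is bounded on $\Theta$. The summands are bounded by $M^{CM}$, which is at most $n^{1/4}$ if $c_1$ is small. So the variance is at most $n^{-1/2}\le e^{-2m}$.
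\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We use the Poincar\'e inequality for a Poisson process $\mathsf P$ with intensity measure $\mathsf m$~\cite{Wu}: every square-integrable functional $\Phi$ satisfies
\[\Var\,\Phi(\mathsf P)\le\int\E\big(\Phi(\mathsf P+\delta_z)-\Phi(\mathsf P)\big)^2\,\mathsf m(dz).\]
Let $\varrho(u)=\min(u,u^{\xi/4})$. The increment $\Delta=\log(1+u/Z)$ satisfies $\Delta+\Delta^2\le C\varrho(u/Z)$, and $\log^2(Z+u)-\log^2Z=2\Delta\log Z+\Delta^2$. All moments of $1/Z$ and $|\log Z|$ are bounded uniformly over $I$, so
\[\|F(Z+u)-F(Z)\|_{L^2}\le C\varrho(u).\]
Adding an atom $(w,\theta)$ increases $Z_j$ by $w\varphi_j(\theta)/s_j$. By Minkowski's inequality, the variance is thus at most
\[C\iint\Big(\sum_j|a_j|\,\varrho\big(w\varphi_j(\theta)/s_j\big)\Big)^2w^{-1-\xi}dw\,\pi(\theta)d\theta.\]
Where $\pi(\theta)>0$, substitute $w=t(\pi(\theta)/m^d)^{1/\xi}$. Put $\Psi(u)=\prod_i(1+|u_i|)^{-2}$, so that $\psi^\xi\le C\Psi^4$. Then \eqref{eq:env} gives $\varrho(w\varphi_j/s_j)\le C\varrho(t)\Psi(m\theta-j)$, and the bound becomes
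\[C\int_0^\infty\varrho(t)^2t^{-1-\xi}dt\int_{\R^d}\Big(\sum_j|a_j|\Psi(u-j)\Big)^2du.\]
The first integral is bounded. Since $\Psi$ is integrable and $\sum_j\Psi(u-j)\le C$, the Cauchy-Schwarz inequality bounds the second by $C\sum_ja_j^2$.
\end{proof}

The rate $r_n$ equals $\sqrt{\log n\log\log n}$ for $d=1$ and $\log\log n$ for $d=2$, and it tends to zero for $d\ge3$. It is always $o(\log n)$. Theorem~\ref{thm:unif} therefore has the following consequence.

\begin{cor}
In the setting of Theorem~\ref{thm:unif}, at every true parameter and in every dimension, the posterior of $\log K_n/\log K_n^*$ concentrates at one. If $d\ge3$, so does the posterior of $K_n/K_n^*$. If $d\le2$, then $K_n$ is not learnable, and for every fixed $B>1$,
\[\Pi(K_n^*/B\le K_n\le BK_n^*\mid x)\to0\quad\text{in probability.}\]
\end{cor}

\subsection{Gaussian prior}
Now let $\pi$ be the $\mathcal N(0,\sigma^2\Id)$ density, and put $a=1/(2\sigma^2\xi)$. The mass of $G$ near $\theta$ has scale proportional to $\pi(\theta)^{1/\xi}$, that is, to $e^{-a|\theta|^2}$. The tails of the data thus give precise information about $a$, which is information about $\xi$ only when $\sigma$ is known.

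\begin{theorem}\label{thm:gauss}
If $\sigma$ is known, then $K_n$ is learnable for every $d\ge1$. If $\sigma$ is an unknown point of a nondegenerate compact interval in $(0,\infty)$, then $K_n$ is learnable if and only if $d\ge3$.
\end{theorem}

\begin{proof}
\textit{Impossibility.} Suppose $\sigma$ is unknown. Fix a value of $a$ and shrink $I$ so that $\sigma^2=1/(2a\xi)$ is admissible for all $\xi\in I$. Along this curve $\pi(\theta)=\pi(0)e^{-a\xi|\theta|^2}$. Let $R^2=5a^{-1}\log n$ and $\Theta_n=[-R,R]^d$.

The entire map $z\mapsto e^{-az\cdot z}f_z$ has $L^1$ norm at most $n^C$ on the polydisc of radius $2R$. So for some $M\asymp\log n$, its Taylor polynomial $p_\theta$ of degree less than $M$ in each coordinate has error at most $n^{-4}$ on $\Theta_n$. Let $H$ be uniform on $\Theta_n$, let $v$ be the Legendre basis with $D=M^d$, and set
\begin{gather*}
b_\xi^\xi=\frac{D\Gamma(1-\xi)}{|\Theta_n|\pi(0)},\qquad d\mu'=b_\xi e^{a|\theta|^2}1_{\Theta_n}\,d\mu,\\
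V=\int v\,d\mu',\qquad g_V=\int p_\theta\,d\mu'.
\end{gather*}
The atoms of $\mu'$ heavier than $u$ have spatial intensity $Du^{-\xi}H$, so $V$ has the law of $V_\xi$. Moreover,
\[\Big\|\frac{g_V}{b_\xi T}-f_G\Big\|_1\le\frac{n^{-4}\mu'(\Theta_n)}{b_\xi T}+\frac{\mu(\Theta_n^c)}T.\]
The stable variable $\mu'(\Theta_n)/b_\xi$ has scale at most $(\log n)^C$. The stable variable $\mu(\Theta_n^c)$ has scale at most $(2de^{-a\xi R^2})^{1/\xi}\le Cn^{-5}$. Hence \eqref{eq:approx} follows from \eqref{eq:logZ}, and Lemma~\ref{lem:red} applies with $r_n\asymp(\log n)^{1-d/2}$.

If $K_n$ were learnable, dominated convergence would give $\eta_n\to0$ such that the average over $I$ of $\PP_\xi(\ell(\hat K_n,K_n)\le\eta_n)$ tends to one. For $d\le2$ this contradicts the lemma.

\medskip\noindent\textit{Construction.} By \eqref{eq:tilt} we may take $\alpha=0$. Let $m=c_0\sqrt{\log n}$ with $c_0$ small. For $t\in\R^d$, $\eta\in\mathbb C^d$ and $X\sim f_\theta$, a Gaussian integral gives
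\begin{equation}\label{eq:unb}
\E\Big[2^{d/2}e^{\eta\cdot\eta-(X-t-2\eta)\cdot(X-t-2\eta)/2}\Big]=e^{-|\theta-t|^2/4+\eta\cdot(\theta-t)}.
\end{equation}
The dot product here is bilinear, and the statistic in brackets has modulus at most $2^{d/2}e^{3|\eta|^2}$.

We first obtain a pilot estimate of $a$. Taking $\eta=0$, we estimate $Y(t)=\int e^{-|\theta-t|^2/4}dG$ with error $O_P(n^{-1/2})$. The scale of $TY(t)$ is proportional to $e^{-a|t|^2/(1+4a)}$. So for a fixed $t$ with $|t|=m$, the estimate of $\log(Y(t)/Y(0))$ equals
\[-\frac{am^2}{1+4a}+O_P(1).\]
Inverting gives $a$ with error $O_P(m^{-2})$. Following Le Cam's discretization device, round the result to the nearest point $\tilde a$ of $m^{-3/2}\mathbb Z$. With probability tending to one, $\tilde a$ is one of the at most three grid points within $m^{-3/2}$ of $a$. We may therefore treat it as a deterministic number with $|\tilde a-a|\le m^{-3/2}$.

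For the $N\asymp m^{2d}$ indices $j\in\mathbb Z^d\cap[-m^2,m^2]^d$, put $t_j=j/m$. Writing $u=\theta-t_j$, define
\[\varphi_j(\theta)=\psi(mu)\,e^{-|u|^2/4+2\tilde at_j\cdot u}.\]
Take $t=t_j$ and $\eta=2\tilde at_j+\mathrm im\zeta$ in \eqref{eq:unb}, average over $\zeta$, and take real parts. The sample mean is an unbiased estimator $\hat Y_j$ of $Y_j=\int\varphi_j\,dG$, with summands bounded by $e^{Cm^2}$. Next,
\[\varphi_j(\theta)^\xi\pi(\theta)=\pi(0)\,e^{-a\xi|t_j|^2}\,\psi(mu)^\xi\,e^{-\xi(a+1/4)|u|^2+2\xi(\tilde a-a)t_j\cdot u}.\]
Here $|(\tilde a-a)t_j|\le Cm^{-1/2}$, so the last factor is bounded. On integrating, symmetry in $u$ replaces the exponential of the linear term by its hyperbolic cosine, which is $1+O(m^{-1}|u|^2e^{C|u|})$. Since $\int\psi(mu)^\xi|u|^2du\le Cm^{-d-2}$, we obtain
\[s_j^\xi=\pi(0)\,e^{-a\xi|t_j|^2}m^{-d}\big(\omega^*+O(m^{-3})\big),\]
where $\omega^*=\omega_\xi+O(m^{-2})$ does not depend on $j$. Thus \eqref{eq:env} holds and $s_j\ge e^{-Cm^2}$. For small $c_0$, Eq.~\eqref{eq:logZ} and a union bound give $\max_j|\hat Y_j/Y_j-1|=O_P(n^{-1/4})$. So, with probability tending to one, for all $j$,
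\begin{gather*}
\log\hat Y_j=\tau-a|t_j|^2+\log Z_j+O(m^{-3}),\\
\tau=-\log T+\xi^{-1}\log\big(\pi(0)\,\omega^*m^{-d}\big).
\end{gather*}

Regress $\log\hat Y_j$ on $(1,|t_j|^2/m^2)$ by least squares. The covariates are bounded, and their empirical Gram matrix has a nonsingular limit. Put $e_n=m^{-d}+m^{-3}$. By Lemma~\ref{lem:var}, the intercept, the slope and the residual variance are within $O_P(e_n)$ of $\tau+\E\log Z$, $-am^2$ and $\Var\log Z$, respectively. The slope gives an estimate $\hat a=a+O_P(m^{-3})$.

If $\sigma$ is known, let $\hat\xi=1/(2\sigma^2\hat a)$. If $\sigma$ is unknown and $d\ge3$, obtain $\hat\xi$ from the residual variance through \eqref{eq:logZ}. In both cases $\hat\xi-\xi=O_P(m^{-3})$, and we project $\hat\xi$ onto $I$. Define $\hat K_n$ by \eqref{eq:Khat}, with the intercept in place of $\bar L$, and with $1/\pi(0)$ evaluated at $(\hat a,\hat\xi)$ in place of $|\Theta|$. By Lemma~\ref{lem:K},
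\[\ell(\hat K_n,K_n)=O_P(m^{-3}\log n+e_n+m^{-2})=O_P\big((\log n)^{-1/2}\big).\qedhere\]
\end{proof}

\section{Extension to other component families}\label{sec:ext}
The threshold is governed by the number of parameters per component. Call $\{f_\theta\}$ \emph{analytic} on a box $\Theta\subset\R^d$ if $\theta\mapsto f_\theta$ extends to a bounded holomorphic map from a complex neighborhood of $\Theta$ into $L^1$. The sample space and dominating measure are arbitrary. An exponential family is analytic whenever its natural parameter is a real-analytic function of $\theta$ with values in the interior of the natural parameter space. Examples are the Poisson, exponential, gamma, beta, log normal and normal families on compact parameter ranges.

\begin{theorem}
Let $\Theta\subset\R^d$ be a box.
\begin{enumerate}
\item[(a)] Suppose $\{f_\theta\}$ is analytic on $\Theta$, and $\pi$ is a density on $\Theta$ bounded away from zero and infinity. Then Theorem~\ref{thm:unif}(a) holds with $\epsilon_n=(\log n)^{-d/2}$ and $r_n=(\log n)^{1-d/2}$. In particular, $K_n$ is not learnable if $d\le2$.
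\item[(b)] Suppose $\{f_\theta\}$ is a continuous natural exponential family on $\Theta$ and $\pi$ is uniform. Then $K_n$ is learnable if and only if $d\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), Bernstein's estimate for Chebyshev coefficients is a contour integral bound, so it holds for $L^1$-valued maps. It gives a polynomial $p_\theta$ of degree less than $M$ in each coordinate with $\sup_\Theta\|f_\theta-p_\theta\|_1\le Ce^{-cM}$. This is at most $n^{-2}$ for some $M\asymp\log n$.

Let $v$ be a $\pi$-orthonormal basis of the polynomials of this degree, with $v_1=1$. Then $|v(\theta)|^2$ is the supremum of $p(\theta)^2$ over such polynomials with $\int p^2\pi\le1$. It is therefore at most a constant multiple of its value for the uniform law, and $\kappa$ is bounded. Lemma~\ref{lem:red} applies with the choices \eqref{eq:V} and $D\asymp(\log n)^d$. Failure of learnability follows as in Theorem~\ref{thm:gauss}.

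For (b), necessity follows from (a). The proof of Theorem~\ref{thm:unif}(b) used the components only through Lemma~\ref{lem:dec}. It therefore gives an estimator with error $O_P(\log n\,(\log\log n/\log n)^{d/2})$, which tends to zero when $d\ge3$.
\end{proof}

\section{Discussion}\label{sec:disc}
Inconsistency for the number of clusters is usually attributed to fitting an infinite mixture to a finite one. Our results identify a different obstacle, which is present when the model is correct and affects every procedure. With a uniform prior and one or two parameters per component, the sample contains too little information about the discount to determine $K_n$. In the setting of Theorem~\ref{thm:unif} the posterior reflects this accurately, since its spread has the same order as its error. Additional dimensions help because they provide more nearly independent regions in which to measure the mixing distribution.

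The obstacle is tied to power-law growth. For the Dirichlet process $K_n\sim\alpha\log n$, so any consistent estimate of $\alpha$ suffices and no minimum speed is required.

Several questions remain. We have found the exact rate and the exact posterior spread only for Gaussian components with a uniform prior. Elsewhere we have located the threshold without matching the rates in every dimension. We have also assumed that the truth is drawn from a Pitman-Yor process whose base density is known up to at most one parameter. It would be useful to know how much smoothness an unknown base density needs for the positive results to persist, and whether the posterior of $\log K_n$ is asymptotically normal on the scale $r_n$.

\end{document}
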